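# Steiner Multicuts by Averaging over Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an undirected graph with nonnegative edge capacities and $k$ terminal sets, each containing between $2$ and $t$ nodes. The *Steiner multicut* problem asks for a cheapest set of edges whose deletion leaves no terminal set inside one component. Klein, Plotkin, Rao and Tardos gave an $O(\log^3(kt))$ approximation algorithm, together with a matching approximate max-flow min-cut theorem.

We give a short, self-contained proof of this result. The algorithm is deterministic, runs in polynomial time, and has ratio $4H_TH_k=O(\log^2(kt))$, where $T\le kt$ is the number of terminals and $H_j=1+\frac12+\dots+\frac1j$. A ratio of this order was previously obtained from random tree embeddings. Our proof uses one explicit function per terminal and chooses greedily among the level sets of these functions.

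## 1 Introduction

### Steiner multicuts

When every terminal set is a pair, Steiner multicut is the ordinary multicut problem, which region growing approximates within $O(\log k)$ [5]. The main theorem of Klein, Plotkin, Rao and Tardos [10, Theorem 2.8] handles sets of any size. It finds, in polynomial time, a multicut whose capacity is $O(\log T\log(kt)\log k)$ times the value of a fractional packing of Steiner trees. Their proof first solves a minimum-ratio cut problem within $O(\log T\log(kt))$. That step combines region growing, an induction on the total demand, a grouping of the demands by size, and a flow-rerouting lemma from [14].

We prove both results with the factor $\log(kt)$ removed, and we obtain the corresponding decomposition theorem as well. The paper [10] also has an independent part on directed graphs, which we do not treat.

### Earlier proofs

The improved orders of magnitude are known. Nagarajan and Ravi [13] studied the more general requirement cut problem using the tree embeddings of Fakcharoenphol, Rao and Talwar [4]. Gupta, Nagarajan and Ravi [8] reached $O(\log T\log k)$ by rounding on a random tree. Bryant and Tupper [2] observed that the same trees give an $\ell_1$ embedding that preserves Steiner tree lengths within $O(\log n)$, where $n$ is the number of nodes. Jozefiak and Shepherd [9] used such embeddings to approximate the minimum-ratio cut within $O(\log n)$.

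The shortest earlier route we know is therefore the tree embedding theorem, followed by the observation of [2] and greedy covering. Most of its work lies in the embedding theorem, which builds a hierarchy of random partitions over geometrically decreasing scales. One must also adapt that theorem to terminals to get $\log T$, and derandomize it to get a deterministic algorithm.

### Averaging over balls

We replace all of this by a formula. Map each node to the integral, over the radius $r$, of the uniform distribution on the terminals within distance $r$ of it. Sorting the terminals by distance shows that this map stretches an edge by at most $2H_T$ (Lemma 2.2). Counting components shows that the bounding box of the image of a terminal set has total side length at least half the length of a minimum spanning tree of the set (Lemma 2.3). No partitions, scales or random choices are needed.

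Several ingredients are borrowed.

- Tessera [15, Proposition 3.5] averages normalized indicators of balls over the radius and proves a logarithmic Lipschitz bound. Lemma 2.2 is a version of that estimate. His embeddings place different scales in different coordinates.
- The uniform distribution on a ball is the law of the center assigned to a node in the random partition of Călinescu, Karloff and Rabani [3]. Our harmonic sum is the one that appears in [3, 4].
- The formula has the form of the Shapley value of the airport game [12].
- Measuring a tree by counting components as balls grow is familiar from primal-dual algorithms [6].
- Rounding by level sets follows [1, 11]. The linear programs and the greedy step are those of [10].

The step we have not found elsewhere is Lemma 2.3: all radii can be added into the same $T$ coordinates, and the length of the spanning tree survives the cancellation.

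### Running times

The algorithm solves one linear program and lists at most $T(n-1)$ cuts. It then makes at most $k$ greedy choices from this list. The rounding works for any feasible dual solution, so an approximate solution can be used at a proportional loss in the ratio.

## 2 Steiner Multicuts

### 2.1 Definitions

Let $G=(V,E)$ be an undirected graph on $n$ nodes with rational capacities $u(e)\ge0$. Let $S_1,\dots,S_k\subseteq V$ be sets of size at least two, and put $K=\bigcup_iS_i$ and $T=|K|$. We assume that $G$ is connected. Otherwise we join its components by edges of capacity zero, which changes no cut or flow value.

A *multicut* $\mathcal A$ is a partition of $V$. Its capacity $u(\mathcal A)$ is the total capacity of the edges joining different parts. It *separates* a set if no part contains that set. A *cut* $U\subseteq V$ stands for the partition into $U$ and $V\setminus U$. Given rational demands $d_i\ge0$, not all zero, we write $d(U)$ for the total demand of the sets $S_i$ separated by $U$.

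A *Steiner flow* assigns nonnegative values to trees of $G$ that connect the sets $S_i$, so that the total value on each edge is at most its capacity. Let $\phi^*$ be the largest total value of such a flow. Let $z^*$ be the largest $z$ for which some flow gives value $zd_i$ to every $S_i$.

Following [10], we also use *restricted* Steiner trees. A restricted tree for $S$ is obtained from a spanning tree of the complete graph on $S$ by routing each of its edges along a simple path of $G$. Edges of $G$ are counted with multiplicity. Let $\tilde\phi^*$ and $\tilde z^*$ be the two optima when restricted trees are used.

Every restricted tree contains an ordinary Steiner tree, and every tree connecting $S_i$ crosses every multicut that separates $S_i$. Hence, for every multicut $\mathcal B$ separating all the sets and every cut $U$ with $d(U)>0$,

$$
\tilde\phi^*\le\phi^*\le u(\mathcal B),\qquad \tilde z^*\le z^*\le \frac{u(U)}{d(U)}. \tag{1}
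$$

For edge lengths $\ell\ge0$, write $\operatorname{dist}$ for the shortest-path distance and put $W=\sum_eu(e)\ell(e)$. The least length $\tilde{\mathrm w}_\ell(S)$ of a restricted tree for $S$ is the length of a minimum spanning tree of $S$ under $\operatorname{dist}$. Linear programming duality gives

$$
\tilde z^*=\min\Big\{W:\ \ell\ge0,\ \sum_id_i\tilde{\mathrm w}_\ell(S_i)\ge1\Big\}, \tag{2}
$$

$$
\tilde\phi^*=\min\big\{W:\ \ell\ge0,\ \tilde{\mathrm w}_\ell(S_i)\ge1\text{ for all }i\big\}. \tag{3}
$$

Both programs can be solved in polynomial time (Section 2.4).

### 2.2 Finding a cut of small ratio

**Theorem 2.1** For any demands as above, a deterministic polynomial-time algorithm finds a cut $U$ with $d(U)>0$ and

$$
\tilde z^*\le z^*\le\min_{U':\,d(U')>0}\frac{u(U')}{d(U')}\le\frac{u(U)}{d(U)}\le4H_T\,\tilde z^*.
$$

Fix any lengths $\ell\ge 0$, and let $R$ be the largest distance between two nodes. Let

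$$
B(x,r)=\{s\in K:\operatorname{dist}(x,s)\le r\}
$$

be the set of terminals within distance $r$ of the node $x$. For $A\subseteq K$, let $\mu(A)\in\mathbb R^K$ be the vector whose coordinate $\mu_s(A)$ is $1/|A|$ for $s\in A$ and $0$ otherwise. In particular, $\mu(\emptyset)=0$. Define $f:V\to\mathbb R^K$, with coordinates $f_s$, by

$$
f(x)=\int_0^R\mu\big(B(x,r)\big)\,dr .
$$

**Lemma 2.2** For all nodes $x,y$ we have $\|f(x)-f(y)\|_1\le2H_T\operatorname{dist}(x,y)$.

*Proof:* For $a\in[0,R]^K$ put $F(a)=\int_0^R\mu(\{s:a_s\le r\})\,dr$. Order the terminals so that $a_{s_1}\le\dots\le a_{s_T}$, and let $A_j=\{s_1,\dots,s_j\}$, with $A_0=\emptyset$. As $r$ passes $a_{s_j}$, the integrand changes by $\mu(A_j)-\mu(A_{j-1})$. Therefore

$$
F(a)=\sum_{j=1}^T(R-a_{s_j})\big(\mu(A_j)-\mu(A_{j-1})\big). \tag{4}
$$

The $j$th difference adds $1/j$ to one coordinate and removes at most $1/j$ in total from the others, so its $\ell_1$ norm is at most $2/j$. Thus

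$$
\|F(a)-F(b)\|_1\le2H_T\|a-b\|_\infty
$$

whenever one ordering sorts both $a$ and $b$.

The same bound follows for arbitrary $a$ and $b$. Along the segment from $a$ to $b$, any two coordinates change order at most once. So the segment splits into finitely many pieces, each sorted by a single ordering, and we add the bounds for the pieces.

Finally, take $a_s=\operatorname{dist}(x,s)$ and $b_s=\operatorname{dist}(y,s)$. Then $F(a)=f(x)$, $F(b)=f(y)$, and $\|a-b\|_\infty\le\operatorname{dist}(x,y)$. ∎

**Lemma 2.3** For every nonempty $S\subseteq K$,

$$
\sum_{s\in K}\Big(\max_{x\in S}f_s(x)-\min_{x\in S}f_s(x)\Big)\ge\frac12\,\tilde{\mathrm w}_\ell(S).
$$

*Proof:* Fix $x_0\in S$, and for each $s\in K$ let $\pi(s)$ be a point of $S$ nearest to $s$. Every ball $B(x_0,r)$ contains $x_0$, so the coordinates of $\mu(B(x_0,r))$ sum to $1$. The left-hand side is therefore at least

$$
\sum_{s\in K}\big(f_s(\pi(s))-f_s(x_0)\big)=\int_0^R\big(g(r)-1\big)\,dr,\qquad\text{where } g(r)=\sum_{s\in K}\mu_s\big(B(\pi(s),r)\big).
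$$

Join two points of $S$ when their distance is at most $2r$, and let $c(r)$ be the number of components of the resulting graph. We claim that $g(r)\ge c(r)$.

For a component $C$, let $N_C=\bigcup_{x\in C}B(x,r)$. These sets are nonempty, and they are pairwise disjoint by the triangle inequality. Take $s\in N_C$. Some point of $S$ is within distance $r$ of $s$, so $s\in B(\pi(s),r)$. Disjointness forces $\pi(s)\in C$, and hence $B(\pi(s),r)\subseteq N_C$. Thus $s$ contributes at least $1/|N_C|$ to $g(r)$. Each set $N_C$ therefore contributes at least $1$, which proves the claim.

By Kruskal's algorithm, a minimum spanning tree of $S$ has exactly $c(r)-1$ edges longer than $2r$. An edge of length $L\le R$ is counted for $0\le r<L/2$. Hence $\int_0^R(c(r)-1)\,dr=\tilde{\mathrm w}_\ell(S)/2$. ∎

Call $U_{s,\theta}=\{x\in V:f_s(x)>\theta\}$ a *level cut*. Apart from $\emptyset$ and $V$, there are at most $T(n-1)$ level cuts. For rational lengths, formula (4) lets us list them in polynomial time.

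**Lemma 2.4** If $M=\sum_id_i\tilde{\mathrm w}_\ell(S_i)$ is positive, then some level cut $U$ satisfies $d(U)>0$ and $u(U)/d(U)\le4H_TW/M$.

*Proof:* The cut $U_{s,\theta}$ separates a set $X$ exactly when $\min_Xf_s\le\theta<\max_Xf_s$. Applying this to the edges and to the sets $S_i$, and using Lemmas 2.2 and 2.3, we get

$$
\sum_{s\in K}\int_{\mathbb R} u(U_{s,\theta})\,d\theta=\sum_{xy\in E}u(xy)\,\|f(x)-f(y)\|_1\le2H_TW,
$$

$$
\sum_{s\in K}\int_{\mathbb R} d(U_{s,\theta})\,d\theta=\sum_id_i\sum_{s\in K}\Big(\max_{S_i}f_s-\min_{S_i}f_s\Big)\ge\frac M2 .
$$

By the second line, some level cut has positive demand. Let $\sigma$ be the least ratio among such cuts. Then $u(U)\ge\sigma\, d(U)$ for every level cut $U$, so $2H_TW\ge\sigma M/2$. ∎

*Proof of Theorem 2.1.* Let $\ell$ be optimal in (2), so that $W=\tilde z^*$ and $M\ge1$. Return the level cut of least ratio. Lemma 2.4 gives the last inequality, and (1) gives the first two. ∎

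### 2.3 From cuts to multicuts

We now prove the main theorem.

**Theorem 2.5** A deterministic polynomial-time algorithm finds a multicut $\mathcal A$ that separates $S_1,\dots,S_k$ and satisfies

$$
\tilde\phi^*\le\phi^*\le\min_{\mathcal B}u(\mathcal B)\le u(\mathcal A)\le4H_TH_k\,\tilde\phi^*,
$$

where $\mathcal B$ ranges over the multicuts that separate all the sets.

*Proof:* Let $\ell$ be any feasible solution of (3). We choose level cuts one at a time, until each $S_i$ is separated by one of them.

Suppose that $j\ge1$ sets remain. Give demand $1$ to these sets and demand $0$ to the others, so that $M\ge j$. By Lemma 2.4, the level cut $U$ of least ratio separates some number $q\ge1$ of the remaining sets, and

$$
u(U)\le4H_TW\,\frac qj\le4H_TW\,(H_j-H_{j-q}),
$$

where $H_0=0$. Choose this cut and continue with the other $j-q$ sets.

The bounds telescope, so the chosen cuts have total capacity at most $4H_TH_kW$. Their common refinement $\mathcal A$ separates every $S_i$, and each edge that crosses $\mathcal A$ crosses a chosen cut. Hence

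$$
u(\mathcal A)\le4H_TH_kW. \tag{5}
$$

Taking $\ell$ optimal gives $W=\tilde\phi^*$. The remaining inequalities follow from (1). ∎

Since $T\le kt$, the ratio is $O(\log^2(kt))$. The same argument strengthens the decomposition theorem [10, Theorem 2.9].

**Theorem 2.6** Let $\ell\ge0$ and $\delta>0$ be rational, and suppose that every tree connecting any one of the sets $S_i$ has length at least $\delta$. Then a multicut that separates all the sets and has capacity at most $4H_TH_kW/\delta$ can be found in deterministic polynomial time.

*Proof:* Give length $\delta$ to any edges that were added to make $G$ connected. This preserves both the hypothesis and $W$. Every restricted tree contains an ordinary one, so $\ell/\delta$ is feasible in (3). Apply (5) to $\ell/\delta$. ∎

### 2.4 Computing the lengths

Written out, (3) has one linear constraint for each restricted tree. Program (2) has one for each choice of a restricted tree for every $S_i$. In both cases the coefficients have polynomial size, and a violated constraint can be found by computing shortest paths and $k$ minimum spanning trees.

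A rational linear program whose constraints have polynomial size and admit a polynomial-time separation algorithm can be solved exactly in deterministic polynomial time [7]. This supplies the lengths used in Theorems 2.1 and 2.5.

## References

[1] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.*, 27:291–301, 1998.

[2] D. Bryant and P. Tupper. Open problem statement: Minimal distortion embeddings of diversities in $\ell_1$. arXiv:1712.01960, 2017.

[3] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34:358–372, 2005.

[4] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69:485–497, 2004.

[5] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25:235–251, 1996.

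[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24:296–317, 1995.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] A. Gupta, V. Nagarajan, and R. Ravi. An improved approximation algorithm for requirement cut. *Oper. Res. Lett.*, 38:322–325, 2010.

[9] A. D. Jozefiak and F. B. Shepherd. Diversity embeddings and the hypergraph sparsest cut. arXiv:2303.04199, 2023.

[10] P. N. Klein, S. A. Plotkin, S. Rao, and É. Tardos. Approximation algorithms for Steiner and directed multicuts. *J. Algorithms*, 22:241–269, 1997. Theorem numbers refer to the manuscript version.

[11] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

[12] S. C. Littlechild and G. Owen. A simple expression for the Shapley value in a special case. *Management Science*, 20:370–372, 1973.

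[13] V. Nagarajan and R. Ravi. Approximation algorithms for requirement cut on graphs. *Algorithmica*, 56:198–213, 2010.

[14] S. Plotkin and É. Tardos. Improved bounds on the max-flow min-cut ratio for multicommodity flows. In *Proc. 25th Annual ACM Symposium on Theory of Computing*, 1993.

[15] R. Tessera. Quantitative property A, Poincaré inequalities, $L^p$-compression and $L^p$-distortion for metric measure spaces. arXiv:math/0702384, 2007.
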